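\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RMSE}{\mathrm{RMSE}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\title{\bf Image Denoising with the Exact Minimax Rate at Every Distance from an Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Image comparison and monitoring depend on the accuracy of denoised intensities at individual pixels, especially near edges. Available pointwise guarantees typically keep the location fixed as the resolution grows, or assume a piecewise constant image and lose logarithmic factors. We consider an $n\times n$ image whose intensity has H\"older smoothness $\beta>0$ and whose unknown edge has smoothness $\alpha\in(1,2]$. The minimax root mean square error at a pixel at distance $d$ from the edge is shown to have exact order
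\[
\min\Big\{1,\ \max\big\{n^{-\frac{\beta}{\beta+1}},\ (n^2d)^{-\frac{\beta}{2\beta+1}},\ (n^2d^{1+1/\alpha})^{-\frac12}\big\}\Big\}.
\]
One estimator, which combines min-max smoothing with local clustering, attains this rate for all $d$, including distances below the pixel spacing. It does not know the distance, the direction of the edge or the jump size. We also determine how the risk depends on the contrast, and we find the optimal rate for all pixels simultaneously, including those near singular points.
\end{abstract}

\section{Introduction}\label{intro}

Medical scans, satellite pictures and images of manufactured surfaces are usually denoised before they are compared or monitored. The changes of interest, such as the growth of a lesion or the movement of a shoreline, often occur next to an edge. Such pixels form a small fraction of the image, so an average error says little about them. One needs to know the accuracy at a given pixel, and how it deteriorates as the pixel approaches an edge.

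One group of denoising methods adapts the local neighborhood to the edge. It includes jump regression \cite{Qiu}, steering kernels \cite{TFM} and local pixel clustering \cite{MQ}. Basak and Mukherjee \cite{BM} combine elliptical neighborhoods with clustering. Their Theorem 1 states an error of order $\max(h_n,\gamma_n^{1/2})$, where $h_n$ and $\gamma_n$ are the smoothing and clustering bandwidths. It concerns a fixed point away from the singular points, a piecewise $C^1$ image and Gaussian noise. It is not uniform in the distance to the edge, and it has no accompanying lower bound. For consistency at corners, see \cite{HM}. A second group of results gives minimax or nearly minimax rates for integrated loss \cite{KT,Don,ASW}, which do not determine the error at a given pixel.

The work closest to ours is that of Polzehl and Spokoiny \cite{PS}. For piecewise constant images, they bound the error at a grid point in terms of its distance to the edge and the smoothness and orientation of the edge, and they obtain near-optimal rates. The idea of exploiting edge smoothness at the points of a fixed grid should be credited to them. More recently, Zhang \cite{Zh} has obtained pixelwise bounds for total variation denoising of images that are constant on axis-parallel rectangles. These are sharp for that estimator up to logarithmic factors. In both analyses the intensity is constant between the edges.

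Our objective is to replace the consistency theorem of \cite{BM} by an exact minimax theorem for piecewise smooth images. We use a new estimator in the same model. The rate has no logarithmic factor, and it has three nontrivial regimes. To our knowledge the middle one has not been identified before. It arises because the jump size can vary along the edge, and so it is absent from piecewise constant models. We also allow any smoothness $\beta$, non-Gaussian noise and arbitrarily small jumps.

The estimator combines pairwise estimates by a min-max formula. We take this device from Juditsky and Nemirovski \cite{JN}; related ideas appear in \cite{CL,GL} and in the univariate method of Chatterjee \cite{Ch}. The general bound of \cite{JN} involves the logarithm of the number of candidate models. We remove it in the present problem by a maximal inequality for rotating half-planes and a count of the pixels shared by neighborhoods of different shapes.

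Section \ref{method} defines the method, and Section \ref{theory} states the results. Section \ref{compare} compares rates in a concrete case, and Section \ref{remarks} concludes. All proofs are in the Appendix.

\section{Proposed Methodology}\label{method}

We observe the jump regression model
\[
z(Q)=f(Q)+\varepsilon(Q),\qquad Q\in\{(i/n,j/n):1\le i,j\le n\}.
\]
The errors are independent and satisfy $\E e^{\theta\varepsilon(Q)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. They need not be symmetric or identically distributed.

Fix $\beta,L,M,\sigma>0$, $\alpha\in[1,2]$, $R\in(0,1/4]$ and an integer $m\ge\beta$. Let $\Hc$ be the class of functions on $\mathbb R^2$ whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We estimate $f$ at pixels $P\in\Omega_R=[R,1-R]^2$. Given a unit vector $u$, an offset $x$ from $P$ has coordinates $s=\ip{x}{u^\perp}$ and $t=\ip{x}{u}$. For $0<d\le R$ we consider two classes of images with $|f|\le L$.

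\begin{itemize}
\item For $\alpha>1$, we write $f\in\F_P(d)$ if there are $g\in\Hc$ and $u$ such that
\[
f(P+x)=g(P+x)\quad\text{whenever } |x|<R \text{ and } t<d-M|s|^\alpha .
\]
For $\alpha=1$, we require this equality only for $|x|<d$. The rest of the image is arbitrary.

\item For $\alpha>1$ and $\Delta>0$, we write $f\in\G_P(d,\Delta)$ if, for $|x|<R$,
\[
f(P+x)=\begin{cases}g(P+x),&t<d+\gamma(s),\\ g^*(P+x),&t>d+\gamma(s).\end{cases}
\]
Here $u$ is some unit vector, $g,g^*\in\Hc$ satisfy $|g(P)-g^*(P)|=\Delta$, and $\gamma$ satisfies $\gamma(0)=\gamma'(0)=0$ and $|\gamma'(s)-\gamma'(s')|\le M|s-s'|^{\alpha-1}$. We call $\Delta$ the \emph{contrast} at $P$.
\end{itemize}

The second class describes a single smooth jump location curve (JLC) at distance $d$, with $u$ pointing to its nearest point. Since $|\gamma(s)|\le M|s|^\alpha$, we have $\G_P(d,\Delta)\subset\F_P(d)$. The case $\alpha=1$ assumes nothing about the shape of the JLCs, so it covers pixels near corners, crossings and cusps.

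\subsection{Local neighborhoods}

Let $\Lambda=n^{-1}\mathbb Z^2$. For a unit vector $u$ and $0<w\le\ell<R/m$, define the truncated disc
\[
W(u,w,\ell)=\{x\in\Lambda:\ |x|\le\ell,\ \ip{x}{u}\le w\}.
\]
We call $(w,\ell)$ its \emph{shape}, and regard the shape as part of the neighborhood. No edge detection is needed, because all directions $u$ are used.

\subsection{Local smoothing}

Put $\omega_i=(-1)^{i-1}\binom mi$. For a nonempty set $S\subset\Lambda$ of offsets shorter than $R/m$, let
\[
T(S)=\frac1{|S|}\sum_{x\in S}\sum_{i=1}^m\omega_i\,z(P+ix).
\]
The inner sum is the classical finite-difference extrapolation to $P$ along a ray. It reproduces polynomials of degree less than $m$, however thin the set $S$ is. Given a family $\W$ of neighborhoods and a penalty $p(W)$ depending on the shape, the pilot estimate is
\begin{equation}\label{pilot}
\widetilde f(P)=\min_{W\in\W}\ \max_{W'\in\W}\ \big\{T(W\cap W')+p(W)-p(W')\big\}.
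\end{equation}
Every intersection contains $0$. We use finitely many shapes, so only finitely many sets occur.

\subsection{Local clustering}\label{cluster}

Let $h=n^{-1/(\beta+1)}$. The pilot estimate is refined in three steps.
\begin{enumerate}
\item For $j=0,\dots,11$, compute $T(D_j)$ on the sector
\[
D_j=\{x\in\Lambda:\ h/2\le|x|\le h,\ \ j\pi/6\le\arg x\le j\pi/6+\pi/12\}.
\]
\item Select the five values nearest to $\widetilde f(P)$, breaking ties by index.
\item Return the median of these five values.
\end{enumerate}

\subsection{Selection of procedure parameters}

Define
\[
\ell(w)=\min\{(n^2w)^{-1/(2\beta+1)},\,w^{1/\alpha}\},\qquad r(w)=\{n^2w\,\ell(w)\}^{-1/2}.
\]
Let $w_k=2^{-k}h$, $\ell_k=\ell(w_k)$ and $r_k=r(w_k)$ for $0\le k\le K$, where $K$ is the last index with $w_K\ge n^{-2\alpha/(\alpha+1)}$.

The main estimator $\widehat f$ uses \eqref{pilot} with all the neighborhoods $W(u,w_k,\ell_k)$ and the penalties $r_k$, followed by the clustering step. It depends only on $\alpha$, $\beta$ and $m$.

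When $\alpha$ and $\beta$ are unknown, we use a second estimator $\check f$. It is \eqref{pilot} with all the neighborhoods for which $w$ and $\ell$ are integer powers of two and $n^{-2}\le w\le\ell<R/m$, and with
\[
p(W)=\lambda\sqrt{\frac{\log n}{n^2w\ell}},\qquad \lambda\ge 2^{m+4}\sigma\ \text{ fixed}.
\]
It needs only $R$ and upper bounds on $\beta$ and $\sigma$.

\subsection{Computational efficiency}

As $u$ makes one turn, each offset enters and leaves a neighborhood of a given shape at most once. Each shape therefore yields $O(n^2)$ distinct sets. Once the entry and exit angles are sorted, the inner maximum over one shape takes $O(n^2)$ updates of a running sum. A crude bound on the cost per pixel is thus $O(n^4\log^2n)$ for $\widehat f$ and $O(n^4\log^4n)$ for $\check f$. This is polynomial, though heavier than the procedure of \cite{BM}.

\section{Statistical Properties}\label{theory}

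Below, $c$, $C$, $\Delta_0$ and $n_0$ are positive constants that depend only on $\alpha,\beta,L,M,R,m,\sigma$ and, for $\check f$, on $\lambda$. All statements hold for $n\ge n_0$, all pixels $P\in\Omega_R$ and all $d\in(0,R]$. In particular, $P$, $d$ and $\Delta$ may vary with $n$. Write $\RMSE(\bar f)=\{\E(\bar f(P)-f(P))^2\}^{1/2}$ for an estimator $\bar f$, and set
\[
\rho_n=n^{-\frac{\beta}{\beta+1}},\qquad
\kappa=\min\Big\{1-\frac1\alpha,\ \frac{2\beta}{2\beta+1}\Big\},
\]
\[
\psi_n(d)=\min\Big\{1,\ \max\big\{\rho_n,\ (n^2d)^{-\frac{\beta}{2\beta+1}},\ (n^2d^{1+1/\alpha})^{-\frac12}\big\}\Big\}.
\]

\head{Theorem 1:} Let $1<\alpha\le2$ and $\beta>0$.

(i) For every $f\in\F_P(d)$ and $\tau>0$,
\[
\Pr\{|\widehat f(P)-f(P)|>\tau\psi_n(d)\}\le Ce^{-c\tau^\kappa}.
\]
Hence $\RMSE(\widehat f)\le C\psi_n(d)$.

(ii) If the errors are $N(0,\sigma^2)$, then
\[
\inf_{\bar f}\ \sup_{\Delta>0}\ \sup_{f\in\G_P(d,\Delta)}\RMSE(\bar f)\ge c\,\psi_n(d),
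\]
where the infimum is over all estimators, including those that know $d$.
\medskip

Thus $\psi_n(d)$ is the minimax rate both for a single edge and for the larger class $\F_P(d)$, and not knowing $d$ costs only a constant factor. Explicitly,
\[
\psi_n(d)=\begin{cases}
n^{-\beta/(\beta+1)},& d\ge n^{-1/(\beta+1)},\\
(n^2d)^{-\beta/(2\beta+1)},& n^{-2\alpha/(\alpha+2\beta+1)}\le d\le n^{-1/(\beta+1)},\\
(n^2d^{1+1/\alpha})^{-1/2},& n^{-2\alpha/(\alpha+1)}\le d\le n^{-2\alpha/(\alpha+2\beta+1)},\\
1,& d\le n^{-2\alpha/(\alpha+1)}.
\end{cases}
\]
In the first regime the edge has no effect. In the next two, the side on which $P$ lies must be learned from a strip of width about $d$. The useful length of the strip is limited by the variation of the intensity in the second regime, and by the bending of the edge in the third.

The next result shows which contrasts cause the loss of accuracy. Put
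\[
I_n(d,\Delta)=n^2\Delta^2d\,\min\{d^{1/\alpha},\Delta^{1/\beta}\}.
\]

\head{Theorem 2:} Let $1<\alpha\le2$ and $\beta>0$.

(i) For every $\Delta>0$ and $f\in\G_P(d,\Delta)$, the same estimator satisfies
\[
\RMSE(\widehat f)\le C\rho_n+C\Delta\exp\{-c(\Delta/\psi_n(d))^\kappa\}.
\]

(ii) If the errors are $N(0,\sigma^2)$ and $0<\Delta\le\Delta_0$, then
\[
c\big\{\rho_n+\Delta e^{-CI_n(d,\Delta)}\big\}\le
\inf_{\bar f}\sup_{f\in\G_P(d,\Delta)}\RMSE(\bar f)\le
C\big\{\rho_n+\Delta e^{-cI_n(d,\Delta)}\big\}.
\]

By (i), $\widehat f$ has the edge-free rate $\rho_n$ whenever $\Delta\le\rho_n$ or $\Delta\ge C\psi_n(d)(\log n)^{1/\kappa}$. The sharper exponent in (ii) is attained by a version tuned to $d$ and $\Delta$.

The last result treats all pixels at once, includes arbitrary edge structures, and does not require knowledge of $\alpha$ or $\beta$. Let
\[
B(W)=\max_{x\in W}\Big|\sum_{i=1}^m\omega_if(P+ix)-f(P)\Big|,\qquad \nu=\frac n{\sqrt{\log n}},
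\]
and let $\psi_\nu$ be $\psi_n$ with $n$ replaced by $\nu$.

\head{Theorem 3:} Let $1\le\alpha\le2$ and $0<\beta\le m$.

(i) For any image $f$, with probability at least $1-n^{-2}$,
\[
|\check f(P)-f(P)|\le\min_{W\in\W}\{B(W)+2p(W)\}\quad\text{for all pixels }P\in\Omega_R.
\]
On the same event, $|\check f(P)-f(P)|\le C\psi_\nu(d)$ for all pairs $(P,d)$ with $f\in\F_P(d)$.

(ii) Let the errors be $N(0,\sigma^2)$. For every $d$ and every estimator $\bar f$ there is an image $f$ such that, with probability at least $1/4$, some pixel $P\in\Omega_R$ with $f\in\F_P(d)$ has $|\bar f(P)-f(P)|\ge c\,\psi_\nu(d)$.

\head{Remark 1:} The $\RMSE$ bound in Theorem 1(i) also holds for independent centered errors with $\E|\varepsilon(Q)|^q\le\sigma^q$ for some $q>4/\kappa$. The constant then depends on $q$ too. The proof follows that of Theorem 1(i) in the Appendix.

\head{Remark 2:} The condition $d>0$ cannot be dropped. Take $P=(1/2,1/2)$, $n$ even, and a line $\{t=0\}$ of irrational slope through $P$. The images $\mathbf 1\{t>0\}$ and $\mathbf 1\{t\ge0\}$ differ at no pixel except $P$. By \eqref{twopoint} below, under Gaussian noise no estimator is consistent at $P$ for both. The part of Theorem 1 of \cite{BM} that concerns points on a JLC therefore needs a further convention about the values of $f$ there.

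\section{Comparison of Rates}\label{compare}

We compare rates analytically and report no simulations. Take $\beta=1$, which corresponds to the smoothness assumed in \cite{BM}, and a bounded image.

Consider first a fixed interior point off the JLCs. When $\gamma_n$ has the order $n^{-1}\log n$ of the edge detection error used in its proof, the bound of \cite{BM} is at best $n^{-1/2}(\log n)^{1/2}$. Apply Theorem 3(i) at the nearest pixel, which changes $f$ by $O(1/n)$. The Borel--Cantelli lemma then gives the almost sure rate $n^{-1/2}(\log n)^{1/4}$. Theorem 1 gives the optimal rate $n^{-1/2}$ in mean square.

The main gain is near an edge. Table \ref{tab} shows the case $\alpha=2$. At one pixel spacing from the edge, the optimal rate is $n^{-1/4}$, whereas a disc that avoids the edge holds a bounded number of pixels. At $d=n^{-2/3}$, the first and third terms of $\psi_n$ both equal $n^{-1/2}$, but the true rate is $n^{-4/9}$.

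\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Distance $d$ & $n^{-1/2}$ & $n^{-2/3}$ & $n^{-4/5}$ & $n^{-1}$ & $n^{-4/3}$\\
\midrule
Average over the disc of radius $d$ & $n^{-1/2}$ & $n^{-1/3}$ & $n^{-1/5}$ & $1$ & $1$\\
$\widehat f$, and the minimax rate & $n^{-1/2}$ & $n^{-4/9}$ & $n^{-2/5}$ & $n^{-1/4}$ & $1$\\
\bottomrule
\end{tabular}
\caption{Order of the worst-case $\RMSE$ for $\beta=1$ and $\alpha=2$.}\label{tab}
\end{table}

For general $\beta$, the middle regime contributes only $O(h\rho_n^2)$ to the integral of $\psi_n^2$ over the distance. This is negligible beside $\rho_n^2$, which explains why the regime does not show up in rates for integrated loss.

\section{Concluding Remarks}\label{remarks}

We have found the pointwise minimax rate at every positive distance from an unknown edge, and one estimator that attains it at all distances. Controlling all pixels simultaneously replaces $n^2$ by $n^2/\log n$, and this loss is unavoidable. Several questions remain. We have not optimized the constants or the running time. Edges with $\alpha>2$ appear to call for curved neighborhoods, to which our pixel count does not apply. The maximal inequality of Lemma 3 is planar, so a logarithm-free theorem for three-dimensional images needs another argument.

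\appendix
\section{Appendix}

We use the notation
\[
\zeta(S)=T(S)-\E T(S),\qquad \|g\|_n^2=\sum_{\text{pixels }Q}g(Q)^2,\qquad d_*=n^{-2\alpha/(\alpha+1)}.
\]
The definitions give
\[
r(w)=\max\{(n^2w)^{-\beta/(2\beta+1)},(n^2w^{1+1/\alpha})^{-1/2}\},\qquad
\psi_n(d)=\min\{1,\max(\rho_n,r(d))\}.
\]
They also give $\ell(h)=h$, $r(h)=h^\beta=(nh)^{-1}=\rho_n$, $r(d_*)=1$ and $\ell(w)^\beta\le r(w)$. For $\theta\ge1$,
\begin{equation}\label{scale}
\theta^{\beta/(2\beta+1)}\le\frac{r(w/\theta)}{r(w)}\le\theta,\qquad
\ell(w/\theta)\ge\theta^{-1/\alpha}\ell(w).
\end{equation}
In particular,
\begin{equation}\label{aspect}
\ell_j/w_j\ge2^{j(1-1/\alpha)}\ge1.
\end{equation}
Also $\ell_j\le h^{1/\alpha}<R/m$ for large $n$, so all the neighborhoods are well defined. We begin with five lemmas.

\head{Lemma 1:} For every $W\in\W$, the estimate \eqref{pilot} satisfies
\[
|\widetilde f(P)-f(P)|\le B(W)+p(W)+\max_{W'\in\W}\{|\zeta(W\cap W')|-p(W')\}.
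\]

\head{Proof.} Choosing $W$ in the inner maximum, and then in the outer minimum, gives
\[
\min_{W'}\{T(W\cap W')+p(W')\}-p(W)\le\widetilde f(P)\le\max_{W'}\{T(W\cap W')-p(W')\}+p(W).
\]
For nonempty $S\subset W$ we have $|T(S)-f(P)|\le B(W)+|\zeta(S)|$. The claim follows. \done

\head{Lemma 2:} (a) A compact convex set of area $V$ that is symmetric about $0$ contains at least $n^2V/4$ points of $\Lambda$.

(b) Let $\ell^-=\min(\ell,\ell')$ and $w^+=\max(w,w')$. For all directions $u,u'$,
\[
|W(u,w,\ell)\cap W(u',w',\ell')|\ \ge\ \tfrac13n^2\ell^-\min(\ell^-,w^+)\ \ge\ \tfrac13n^2\min(w\ell,w'\ell').
\]

\head{Proof.} Part (a) is the classical argument of Blichfeldt and van der Corput. Call the set $\mathcal E$. By averaging over translations, some translate of $\mathcal E/2$ contains at least $n^2V/4$ lattice points. Subtracting one of them from all of them gives as many lattice points in $\mathcal E/2-\mathcal E/2=\mathcal E$.

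For (b), assume $w\ge w'$. Let $\mathcal E$ be the centered ellipse with half-axes $\ell^-$ along $u^\perp$ and $\min(\ell^-,w)$ along $u$. Its lattice points belong to $W(u,w,\ell)$ and have length at most $\ell'$. By symmetry, at least half of them satisfy $\ip{x}{u'}\le0$, and these belong to both neighborhoods. Part (a) and $\pi/8>1/3$ give the first inequality. The second follows from $w\le\ell$ and $w'\le\ell'$. \done

\head{Lemma 3:} Let $X\subset\Lambda$ be a set of offsets shorter than $R/m$, let $w\ge0$, and put $X_v=\{x\in X:\ip{x}{v}\le w\}$. If $|X_v|\ge N>0$ for every unit vector $v$, then for $\tau>0$,
\[
\Pr\Big\{\max_v|\zeta(X_v)|>\tau\Big\}\le8m\exp\Big(-\frac{N\tau^2}{2^{2m+3}\sigma^2}\Big).
\]

\head{Proof.} Let $U_k$ be the partial sums of a deterministic sequence of distinct errors, and let $y>0$. If $U_k>y\max(k,N)$, then $U_k>y(k+N)/2$. The nonnegative supermartingale $\exp\{yU_k/\sigma^2-ky^2/(2\sigma^2)\}$, which starts at $1$, then exceeds $\exp\{Ny^2/(2\sigma^2)\}$. Ville's maximal inequality, applied to both signs, gives
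\begin{equation}\label{ville}
\Pr\{|U_k|>y\max(k,N)\text{ for some }k\}\le2e^{-Ny^2/(2\sigma^2)}.
\end{equation}

Cover the unit circle by two closed half-circles, and parametrize one of them as $v_\theta$, $0\le\theta\le\pi$. For each $x$, the set $\{v:\ip{x}{v}>w\}$ is empty or an open arc of length at most $\pi$. Hence $\Theta_x=\{\theta:x\notin X_{v_\theta}\}$ is an interval, possibly empty.

Let $X^-_\theta$ consist of those $x\in X$ for which $\Theta_x$ is empty or lies strictly to the right of $\theta$. Let $X_\theta^+$ consist of those for which $\Theta_x$ is nonempty and lies strictly to the left of $\theta$. Then $X_{v_\theta}$ is the disjoint union of $X_\theta^-$ and $X_\theta^+$. The sets $X^-_\theta$ decrease with $\theta$ and the sets $X^+_\theta$ increase. Each of the two families therefore consists of initial segments of a deterministic ordering of $X$.

For fixed $i$, the pixels $P+ix$ with $x\in X$ are distinct. Apply \eqref{ville} to each of the two half-circles, two orderings and $m$ values of $i$. Outside an event of probability at most $8m\,e^{-Ny^2/(2\sigma^2)}$,
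\[
\Big|\sum_{x\in X_v}\varepsilon(P+ix)\Big|\le2y|X_v|\quad\text{for all $v$ and $i$.}
\]
Since $\sum_i|\omega_i|<2^m$, the choice $y=2^{-m-1}\tau$ proves the lemma. \done

\head{Lemma 4:} Let $\eta=1/(2m+2Mm^2)$. There is a constant $C_0$ for which the following hold.

(a) If $g\in\Hc$, then $|\sum_i\omega_ig(P+ix)-g(P)|\le C_0|x|^\beta$ for all $x$.

(b) Let $f\in\F_P(d)$ with direction $u$, where any $u$ is allowed if $\alpha=1$. If $w\le\eta d$ and $\ell^\alpha\le\eta d$, then $B(W(u,w,\ell))\le C_0\ell^\beta$.

(c) For such $f$ and $u$, some $k\le K$ satisfies $B(W(u,w_k,\ell_k))+r_k\le C\psi_n(d)$. This remains true if $n$ is replaced by $\nu$ in the definitions of $w_k,\ell_k,r_k,K$ and $\psi_n$.

\head{Proof.} (a) The $m$th difference of a polynomial of degree less than $m$ vanishes. The expression is therefore zero for the Taylor polynomial of $g$ at $P$ of degree $\lceil\beta\rceil-1$. The Taylor remainder at $P+ix$ is at most $C|x|^\beta$.

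(b) Let $x\in W(u,w,\ell)$ and $0\le i\le m$. If $\alpha>1$, then
\[
\ip{ix}{u}+M|ix|^\alpha\le mw+Mm^2\ell^\alpha<d.
\]
If $\alpha=1$, then $|ix|\le m\ell<d$. In both cases $f(P+ix)=g(P+ix)$, and (a) applies.

(c) Suppose $\eta d\ge w_K$, and take the first $k$ with $w_k\le\eta d$. Since $\ell_k^\alpha\le w_k$, part (b) gives $B\le C_0r_k$. We have $r_k\le r(d_*)=1$. Moreover, either $k=0$ and $r_k=\rho_n$, or $w_k>\eta d/2$ and $r_k\le(2/\eta)r(d)$ by \eqref{scale}. Hence $r_k\le C\psi_n(d)$.

If $\eta d<w_K$, then $d<2d_*/\eta$, so $\psi_n(d)\ge\eta/2$ by \eqref{scale}. Take $k=K$, and use $B\le2^mL$ and $r_K\le1$. The lattice spacing plays no part in this argument, so it applies to $\nu$ as well. \done

\medskip
The lower bounds need a direction in which thin rectangles contain few pixels. A classical property of the golden ratio $\varphi=(1+\sqrt5)/2$ supplies one.

\head{Lemma 5:} Let $u_0=(1,\varphi)/\sqrt{1+\varphi^2}$. A closed rectangle of area $V$ with sides parallel to $u_0$ and $u_0^\perp$ contains at most $1+\sqrt5\,n^2V$ points of $\Lambda$.

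\head{Proof.} For a nonzero $x=(i,j)/n\in\Lambda$,
\[
|\ip{x}{u_0}\ip{x}{u_0^\perp}|=\frac{|i^2+ij-j^2|}{\sqrt5\,n^2}\ge\frac1{\sqrt5\,n^2},
\]
because the numerator is a nonzero integer. A rectangle with these directions and area below $1/(\sqrt5n^2)$ thus contains at most one lattice point. Cut the given rectangle into $\lfloor\sqrt5n^2V\rfloor+1$ equal rectangles. \done

\head{Proof of Theorem 1(i):}

\emph{Step 1: overlap of two shapes.} Let $N_{jk}$ be the minimum of $|W(u,w_k,\ell_k)\cap W(v,w_j,\ell_j)|$ over $u$ and $v$. We claim that
\begin{equation}\label{overlap}
N_{jk}\ge\frac{2^{\kappa|j-k|}}{3\max(r_j,r_k)^2}.
\end{equation}
By symmetry assume $j\ge k$, so that $w_j\le w_k$ and $r_j\ge r_k$. If $\ell_j\ge\ell_k$, Lemma 2 and \eqref{scale} give
\[
3N_{jk}\ge n^2w_k\ell_k=r_k^{-2}\ge2^{2\beta(j-k)/(2\beta+1)}r_j^{-2}.
\]
If $\ell_j<\ell_k$, Lemma 2 and \eqref{aspect} give
\[
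3N_{jk}\ge n^2\ell_j\min(\ell_j,w_k)=r_j^{-2}\min(\ell_j/w_j,2^{j-k})\ge2^{(1-1/\alpha)(j-k)}r_j^{-2}.
\]
This proves \eqref{overlap}.

\emph{Step 2: the pilot estimate.} Take $W=W(u,w_k,\ell_k)$ from Lemma 4(c), and put
\[
\delta=|\widetilde f(P)-f(P)|,\qquad Z_j=\max_v|\zeta(W\cap W(v,w_j,\ell_j))|.
\]
By Lemma 1,
\begin{equation}\label{deltabound}
\delta\le C\psi_n(d)+\max_j(Z_j-r_j).
\end{equation}
Let $\tau\ge1$ and $i=|j-k|$. If $j\le k$, then \eqref{overlap} gives $3N_{jk}(r_j+\tau r_k)^2\ge2^{\kappa i}\tau^2$. If $j>k$, then $r_k\ge2^{-i}r_j$, so the same quantity is at least $2^{\kappa i}(1+2^{-i}\tau)^2$. Since $(1+y)^2\ge\max(1,y^\kappa)$ for $y\ge0$, in both cases it is at least $\max(2^{\kappa i},\tau^\kappa)$.

Apply Lemma 3 with $X=W\cap\{|x|\le\ell_j\}$ and $w=w_j$, and sum over $j$:
\[
\Pr\Big\{\max_j(Z_j-r_j)>\tau r_k\Big\}\le C\sum_{i\ge0}e^{-c(2^{\kappa i}+\tau^\kappa)}\le Ce^{-c\tau^\kappa}.
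\]
As $r_k\le C\psi_n(d)$, adjusting the constants gives
\begin{equation}\label{pilottail}
\Pr\{\delta>\tau\psi_n(d)\}\le Ce^{-c\tau^\kappa}\qquad(\tau>0).
\end{equation}

\emph{Step 3: clustering.} Call a sector \emph{inner} if every unit vector $v$ in its angular range satisfies $\ip{v}{u}\le-\sin(\pi/24)$. Call it \emph{outer} if every such $v$ satisfies $\ip{v}{u}\ge\sin(\pi/24)$.

A sector is inner when its starting angle lies in a certain closed arc of length $5\pi/6$. The starting angles are spaced by $\pi/6$, so at least five sectors are inner. A sector of neither type meets one of two open arcs of length $\pi/12$. The gaps between sectors have length $\pi/12$, so at most two sectors are of neither type.

Since $\alpha>1$, we may assume $M(mh)^\alpha\le h/32$. For $x$ in an inner sector and $1\le i\le m$, the inequality $\sin(\pi/24)>1/8$ gives $\ip{ix}{u}<-h/16$. Hence $f(P+ix)=g(P+ix)$. By Lemma 4(a), every inner value $T(D_j)$ is within
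\[
\xi=C_0\rho_n+\max_j|\zeta(D_j)|
\]
of $f(P)$. As $nh\to\infty$, each sector has at least $cn^2h^2=c\rho_n^{-2}$ points. Lemma 3 with $X=D_j$ and $w=h$ gives
\begin{equation}\label{xitail}
\Pr\{\xi>\tau\rho_n\}\le Ce^{-c\tau^2}\qquad(\tau>0).
\end{equation}
At least five of the twelve values are within $\delta+\xi$ of $\widetilde f(P)$. The same is then true of the five selected values, and of their median. Therefore
\begin{equation}\label{final}
|\widehat f(P)-f(P)|\le2\delta+\xi .
\end{equation}
Since $\rho_n\le\psi_n(d)$, the tail bound follows from \eqref{pilottail}--\eqref{final}. Integrating it bounds the $\RMSE$. \done

\head{Proof of Remark 1:} In Lemma 3, we may round $N$ up to an integer. The Doob and Marcinkiewicz--Zygmund inequalities give $\|\max_{k\le k'}|U_k|\|_{L^q}\le C\sqrt{k'}$. Summing over dyadic blocks,
\[
\Big\|\max_k\frac{|U_k|}{\max(k,N)}\Big\|_{L^q}\le\sum_{l\ge0}\frac{C\sqrt{2^{l+1}N}}{2^lN}\le CN^{-1/2}.
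\]
The decomposition in Lemma 3 now yields $\|Z_j\|_{L^q}\le CN_{jk}^{-1/2}$ and $\E\xi^2\le C\rho_n^2$. By \eqref{overlap}, $\E Z_j^2\le C2^{-\kappa i}r_k^2$ for $j=k-i$. For $j=k+i$,
\[
\E(Z_j-r_j)_+^2\le r_j^{2-q}\,\E Z_j^q\le C2^{-\kappa qi/2}r_j^2\le C2^{(2-\kappa q/2)i}r_k^2.
\]
These bounds are summable in $i$ when $q>4/\kappa$. Now use \eqref{deltabound} and \eqref{final}. \done

\head{Proof of the upper bounds in Theorem 2:} If $d>h/32$, then $\psi_n(d)\le32\rho_n$, and Theorem 1(i) gives both bounds. Let $d\le h/32$. For $x$ in an outer sector and $1\le i\le m$,
\[
\ip{ix}{u}>h/16\ge d+M(mh)^\alpha.
\]
Hence every outer value is within $\xi$ of $g^*(P)$.

At least three of the five selected values are inner or outer. The median of five numbers lies between the smallest and the largest of any three of them. The error is therefore always at most $\Delta+\xi$.

Suppose that $\delta+\xi<\Delta/2$. Every outer value is then at distance at least $\Delta-\delta-\xi>\delta+\xi$ from $\widetilde f(P)$, so none is selected. At least three selected values are inner, and the error is at most $\xi$. If instead $\delta+\xi\ge\Delta/2$ and $\delta\le\Delta/4$, then $\Delta\le4\xi$. In all cases,
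\begin{equation}\label{snap}
|\widehat f(P)-f(P)|\le5\xi+\Delta\,\mathbf 1\{\delta>\Delta/4\}.
\end{equation}
Together with \eqref{pilottail} and \eqref{xitail}, this proves (i). It also gives the upper bound in (ii) when $\Delta\le\rho_n$.

Now let $\Delta>\rho_n$, so that $\Delta^{1/\beta}>h\ge d$. Choose a constant $0<\eta'\le\eta$ with $C_0(\eta')^\beta\le1/8$, and set
\[
w=\eta'd,\qquad \ell=\eta'\min\{d^{1/\alpha},\Delta^{1/\beta}\}\ge w.
\]
Compute \eqref{pilot} with this single shape, all directions and zero penalty, and then apply the clustering step. Lemma 4(b) gives $B(W(u,w,\ell))\le\Delta/8$. By Lemmas 1--3, the error $\delta$ of this pilot estimate satisfies
\[
\Pr\{\delta>\Delta/4\}\le Ce^{-cn^2w\ell\Delta^2}=Ce^{-c(\eta')^2I_n(d,\Delta)}.
\]
The derivation of \eqref{snap} is valid for any pilot estimate, so the upper bound in (ii) follows. \done

\head{Proof of the lower bounds in Theorems 1 and 2:} For two laws with Kullback--Leibler divergence $\mathrm{KL}$, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. This is the Bretagnolle--Huber inequality; see \cite[Chapter 2]{Tsy}. For two images $f_0,f_1$ under Gaussian noise and any estimator $\bar f$, it gives
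\begin{equation}\label{twopoint}
\max_{j=0,1}\ \Pr\nolimits_{f_j}\Big\{|\bar f(P)-f_j(P)|\ge\tfrac12|f_1(P)-f_0(P)|\Big\}\ge\tfrac14\exp\Big(-\frac{\|f_1-f_0\|_n^2}{2\sigma^2}\Big).
\end{equation}

Fix an even, infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $A\ge\max(4,16/M)$ be a large constant, and put $\Delta_0=1/A$. For $\Delta\le\Delta_0$, define
\[
a=(Ad)^{1/\alpha}\ge2d,\qquad b=(A\Delta)^{1/\beta}\le1,\qquad G(x)=\Delta\chi(|x|/b).
\]
By scaling, the derivatives of $G$ that enter the definition of $\Hc$, and the H\"older constant there, are bounded by $C/A$. Likewise, the derivative of $s\mapsto d\chi(s/a)$ is H\"older with exponent $\alpha-1$ and constant $C/A$. Here $C$ does not depend on $A$, so all the images below meet the bounds $L$ and $M$ once $A$ is large enough.

Use the coordinates $(s,t)$ for the direction $u_0$, with origin $P$, and let
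\[
f_0=G\,\mathbf 1\{t\ge d\},\qquad f_1=G\,\mathbf 1\{t\ge d-2d\chi(s/a)\}.
\]
Then $f_0\in\G_P(d,\Delta)$ with direction $u_0$, $g=0$, $g^*=G$ and $\gamma=0$. Also $f_1\in\G_P(d,\Delta)$ with direction $-u_0$, $g=G$, $g^*=0$ and $\gamma(s)=-2d\{1-\chi(s/a)\}$. Both curves are at Euclidean distance exactly $d$ from $P$, and $f_1(P)-f_0(P)=\Delta$.

The two images differ only where $|t|\le d$ and $|s|\le\min(a,b)$, and there by at most $\Delta$. By Lemma 5,
\[
\|f_1-f_0\|_n^2\le\Delta^2\{1+4\sqrt5\,n^2d\min(a,b)\}\le1+CI_n(d,\Delta).
\]
So \eqref{twopoint} bounds the minimax $\RMSE$ below by $c\Delta e^{-CI_n(d,\Delta)}$.

Next take $f_0=\Delta\mathbf 1\{t\ge d\}$ and $f_1=f_0+A^{-1}h^\beta\chi(|x|/h)$. Both belong to $\G_P(d,\Delta)$, and $\|f_1-f_0\|_n^2\le Ch^{2\beta}n^2h^2=C$. This gives the lower bound $c\rho_n$. The two bounds together prove the lower bound in Theorem 2(ii).

Let $r'$ and $r''$ be the first and second terms in the maximum that expresses $r(d)$ at the start of this Appendix. Then $I_n(d,\Delta)=\min\{(\Delta/r')^{2+1/\beta},(\Delta/r'')^2\}$. Consequently,
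\begin{equation}\label{info}
I_n(d,\Delta)\le\{\Delta/r(d)\}^2\quad\text{whenever }\Delta\le r(d).
\end{equation}
For $\Delta=\Delta_0\min\{1,r(d)\}$ we get $I_n(d,\Delta)\le1$. The lower bound just proved is then at least $c[\rho_n+\min\{1,r(d)\}]\ge c\psi_n(d)$. This is Theorem 1(ii). \done

\head{Proof of Theorem 3(i):} Fix $P$, a neighborhood $W$, and the shape of $W'$. Put $\tau=\max\{p(W),p(W')\}$. By Lemma 2(b), $|W\cap W'|\,\tau^2\ge\frac13\lambda^2\log n$ for every direction of $W'$. By Lemma 3, $|\zeta(W\cap W')|\le\tau$ for all these directions, except with probability at most $8m\,n^{-32/3}$.

There are at most $n^2$ pixels, $O(n^2\log^2n)$ distinct neighborhoods $W$, and $O(\log^2n)$ shapes. Thus, for large $n$, with probability at least $1-n^{-2}$,
\[
|\zeta(W\cap W')|\le p(W)+p(W')\quad\text{for all }P,W,W'.
\]
Lemma 1 now gives the first claim.

For the second claim, take the neighborhood provided by Lemma 4(c) for $\nu$, and round its width and length down to powers of two. The width is at least $\nu^{-4/3}/2$ and the length is at most $\nu^{-1/(\alpha(\beta+1))}$, so the result belongs to $\W$ for large $n$. Rounding down does not increase $B$, and the penalty is at most $2\lambda r_k\le C\psi_\nu(d)$. \done

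\head{Proof of Theorem 3(ii):} Let $\Delta=c_*\psi_\nu(d)$, where $c_*\le1/A$ is a small constant. We construct pixels $P_1,\dots,P_J\in\Omega_R$ and images $f_0,\dots,f_J$ with the following properties for $1\le j\le J$:
\begin{itemize}
\item $f_0,f_j\in\F_{P_j}(d)$, $f_0(P_j)=0$ and $f_j(P_j)=\Delta$;
\item the differences $f_j-f_0$ have disjoint supports;
\item $J\ge n^c$ and $\|f_j-f_0\|_n^2\le Cc_*^2\log n$, with $c$ and $C$ independent of $c_*$.
\end{itemize}

These properties suffice. For small $c_*$ we have $\|f_j-f_0\|_n^2\le\sigma^2\log J$. Under $f_0$, the likelihood ratios of $f_1,\dots,f_J$ are independent, with mean $1$ and variance $\exp(\|f_j-f_0\|_n^2/\sigma^2)-1\le J$. Their average has variance at most $1$. The total variation distance between the law under $f_0$ and the uniform mixture of the other laws is therefore at most $1/2$. Consider the event that $\bar f(P_j)\ge\Delta/2$ for some $j$. Either it has probability at least $1/4$ under $f_0$, or its complement has probability at least $1/4$ under some $f_j$. In either case an error of at least $\Delta/2$ occurs at a pixel of the required kind.

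It remains to give the construction. Put $h_\nu=\nu^{-1/(\beta+1)}$.

\emph{Case $d\ge h_\nu$.} Here $\Delta=c_*h_\nu^\beta$. Choose $J\ge ch_\nu^{-2}$ pixels of $\Omega_R$ that are more than $2h_\nu$ apart. Let $f_0=0$ and $f_j=\Delta\chi(|\cdot-P_j|/h_\nu)\in\Hc$. Then $\|f_j\|_n^2\le C\Delta^2n^2h_\nu^2=Cc_*^2\log n$.

\emph{Case $d<h_\nu$.} The class $\F_P(d)$ grows as $d$ decreases, and $\psi_\nu(d)=1$ for $d\le\nu^{-2\alpha/(\alpha+1)}$. We may therefore assume $d\ge\nu^{-2\alpha/(\alpha+1)}$. Then $\psi_\nu(d)$ equals $r(d)$ computed with $\nu$. Define $a$ and $b$ as in the previous lower bound, and note that $n^2ad\ge1$.

Use the coordinates for $u_0$, with origin at a pixel nearest to the center of the image. For large $n$, the rectangle $\{|s|\le1/8,\ |t|\le d\}$ lies in $\Omega_R$. It contains at least $n^2d/8$ pixels by Lemma 2(a). By Lemma 5, any part of it of length $6a$ contains at most $Cn^2ad$ pixels. A greedy choice therefore gives $J\ge c/a$ pixels $P_j=(s_j,t_j)$ whose first coordinates are more than $3a$ apart. Since $a\le(Ah_\nu)^{1/\alpha}$, the number $J$ exceeds a positive power of $n$.

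Let $H\equiv\Delta$ if $b\ge a$, and $H=\sum_j\Delta\chi(|\cdot-P_j|/b)$ if $b<a$. The summands have disjoint supports, so $H\in\Hc$ for large $A$. Define
\[
f_0=H\,\mathbf 1\{t\ge2d\},\qquad f_j=H\,\mathbf 1\{t\ge2d-4d\chi((s-s_j)/a)\}.
\]
Since $|t_j|\le d$, we have $f_0\in\F_{P_j}(d)$ with $g=0$ and direction $u_0$. Also $f_j\in\F_{P_j}(d)$ with $g=H$ and direction $-u_0$. For $\alpha=1$ this follows from $a\ge2d$. For $\alpha>1$ it follows from
\[
4d\{1-\chi(y/a)\}\le M|y|^\alpha\qquad(y\in\mathbb R),
\]
which holds because the left side vanishes for $|y|\le a/2$, and $M(a/2)^\alpha\ge MAd/4\ge4d$.

Clearly $f_0(P_j)=0$ and $f_j(P_j)=\Delta$. The difference $f_j-f_0$ is supported in the rectangle $\{|s-s_j|\le\min(a,b),\ |t|\le2d\}$, and these rectangles are disjoint. Lemma 5, and \eqref{info} with $\nu$ in place of $n$, give
\[
\|f_j-f_0\|_n^2\le\Delta^2+CI_n(d,\Delta)=\Delta^2+CI_\nu(d,\Delta)\log n\le Cc_*^2\log n.
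\]
All three properties hold, which completes the proof. \done

\end{document}
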